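# Unbiased Kernel Density Estimation on Symmetric Spaces of Non-Compact Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that requiring a kernel on a symmetric space of non-compact type to be rotation invariant can cost a power of the sample size, even when the model is invariant. Every such space carries location mixture models on which a non-invariant kernel is exactly unbiased and attains the rate $1/n$, while the best invariant kernel attains only $n^{-2\alpha/(2\alpha+\dim \mathbf X)}$. A location mixture model can be estimated at the rate $1/n$ if and only if it admits an unbiased kernel. On the hyperbolic plane we compute the exact minimax constant: it is the squared norm of the inner factor, in the sense of Beurling, of the transform of the component density. We also show that every non-zero invariant kernel is inadmissible.

## 1. Introduction

Diffusion tensors, electrical impedances and latent positions in networks are naturally points of a symmetric space $\mathbf X=\mathbf G/\mathbf H$ of non-compact type. Asta [1] constructs a kernel density estimator (KDE) for such data by fixing a kernel at one point and moving it to each observation by an isometry. Many isometries do the job, so the kernel is required to be invariant under the group $\mathbf H$ of rotations. On Sobolev balls this KDE converges at the rate $n^{-2\alpha/(2\alpha+\dim\mathbf X)}$, which is minimax [2]. The deconvolution estimators of [13, 16] are also built from invariant kernels.

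There is a second way to remove the ambiguity. The Iwasawa subgroup $\mathbf{NA}$ contains exactly one isometry carrying the base point to a given observation, so it transports any kernel at all. This paper asks whether anything is lost by using only the invariant ones.

On Euclidean space nothing is lost, because averaging a kernel over rotations cannot increase its maximum risk over an invariant model. The Euclidean limits of kernel estimation are also well understood. The optimal kernel for a given density is known [23], and so are the admissible kernels [7]. A KDE attains the parametric rate $1/n$ only at band-limited densities [5, 8]. Over such densities the exact minimax constant is the normalized volume of the band [17]. Gaussian location mixtures miss the parametric rate by a logarithmic factor [19]; see [20] for other component densities.

On $\mathbf X$ the transform of a density is analytic, so there are no band-limited densities. One might conclude that there is no parametric rate either. We prove the opposite.

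- For every location mixture model on $\mathbf X$, the minimax risk over all estimators, multiplied by $n$, converges to the least squared norm of an unbiased kernel [Theorem 1].
- On the hyperbolic plane this limit is $\frac1{2\pi}\int_0^\infty|I(\lambda)|^2\lambda\tanh(\pi\lambda)\,d\lambda$, where $I$ is the inner factor of the transform of the component density [Theorem 2]. For mixtures of the $k$-fold convolution of the hyperboloid distribution, it is finite exactly when $k\geqslant3$ [Corollary 1].
- On every $\mathbf X$ there are models with a finite limit on which all invariant kernels are polynomially slower [Theorem 3].
- For $n\geqslant 2$, every non-zero invariant kernel is beaten at all densities by a single other kernel [Theorem 4].

The closest precedent for this loss is parametric. James and Stein [18] improve on the best $GL_p$-equivariant estimator of a covariance matrix by asking only for equivariance under triangular matrices. Their improvement does not change the rate of convergence. Function theory on a strip has been used to study ideals of radial functions on the hyperbolic plane [4], but its link with minimax risk appears to be new.

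## 2. Preliminaries

We recall the Euclidean theory and the facts about symmetric spaces that we need. We then define the estimator and state the results. All densities are square integrable, and $\|\cdot\|$ is the $L_2$-norm. The letters $C,c$ denote positive constants that may change from line to line.

### 2.1. Kernel Density Estimation

Suppose the characteristic function of a density on $\mathbb R^d$ vanishes outside a symmetric convex body $E$. The kernel with Fourier transform $1_E$ then gives an unbiased KDE. Ibragimov and Khasminskii [17] show that $n$ times the minimax $L_2$-risk over these densities tends to $(2\pi)^{-d}\int|1_E|^2$, the squared norm of that kernel. Theorems 1 and 2 are modeled on this result, with an inner function in the role of $1_E$.

### 2.2. Symmetric spaces

Let $\mathbf G=\mathbf{NAH}$ be a connected semisimple Lie group with finite center and no compact factors. Let $\mathbf X=\mathbf G/\mathbf H$ have dimension $d$, rank $r$, base point $o$ and volume $dx$. Write $|x|=\operatorname{dist}(o,x)$. Let $\rho\in\mathfrak a^*$ be half the sum of the positive roots, counted with multiplicity.

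Each $x\in\mathbf X$ equals $s_xo$ for a unique $s_x=n\exp a(x)\in\mathbf{NA}$. The map $a:\mathbf X\to\mathfrak a$ is $1$-Lipschitz. Set
$$P(x)=e^{2\rho(a(x))},\qquad \check u(x)=u(s_x^{-1}o).$$
When $\mathbf X$ is identified with the group $\mathbf{NA}$, the measure $dx$ is a left Haar measure and $P\,dx$ is a right Haar measure. We have
$$P(s_xy)=P(x)P(y),\qquad\int\check u=\int uP,\qquad\int_{\mathbf H}P(kx)\,dk=1. \tag{1}$$
Write $\|u\|_P^2=\int|u|^2P$ and $\|u\|_{1/P}^2=\int|u|^2/P$.

A function is *invariant* if it is left $\mathbf H$-invariant. If $u$ is invariant then so is $\check u$, and by (1) the two have the same $L_1$- and $L_2$-norms. Convolution is that of $\mathbf{NA}$:
$$(g*L)(x)=\int g(y)L(s_y^{-1}x)\,dy=\int g(s_xy)\check L(y)\,dy. \tag{2}$$
The first integral also defines $\mu*L$ for a finite measure $\mu$.

**Example 1.** On the Poincaré halfplane $\mathbb H_2$ we have $o=i$, $s_{x+iy}(z)=x+yz$ and $P(x+iy)=y$. The volume is $y^{-2}dx\,dy$.

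### 2.3. Helgason-Fourier Analysis

The spherical functions, and the Helgason-Fourier transform of an invariant function $K$, are
$$\varphi_\lambda(x)=\int_{\mathbf H}e^{(i\lambda+\rho)(a(kx))}dk,\qquad\hat K(\lambda)=\int K\varphi_{-\lambda}.$$
We use the following standard facts [11, 14].

**(F1)** The transform is an isometry onto the Weyl-invariant functions in $L_2(\mathfrak a^*,\tau)$, where $\tau$ is the Plancherel measure. Its inverse is $K=\int\hat K\varphi_\lambda\,d\tau$, and it turns convolutions into products. Also $\int_{\mathbf H}\varphi_\lambda(gkx)\,dk=\varphi_\lambda(go)\varphi_\lambda(x)$. For real $\lambda$ and $x\ne o$ we have $|\varphi_\lambda(x)|\leqslant\varphi_0(x)<1$.

**(F2)** By the Gindikin–Karpelevich formula, the density $p(\lambda)$ of $\tau$ extends holomorphically to a tube $|\operatorname{Im}\lambda|\leqslant b_0$, where $|p(\lambda)|\leqslant C(1+|\lambda|)^{d-r}$. The image of $\tau$ under $\lambda\mapsto z=|\lambda|$ has density $\asymp z^{d-1}$ for $z\geqslant1$.

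**(F3)** We have $\varphi_0(x)\leqslant Ce^{-c|x|}$. The function $\varphi_0^2e^{-t|x|}$ is integrable for $t>0$, and $e^{-t|x|}$ is integrable for $t>2|\rho|$. If $\nu$ is dominant and $\rho-\nu$ is a non-negative combination of simple roots, then $\varphi_{-i\nu}\leqslant1$.

For an even continuous function $F(z)=O((1+|z|)^{-d-1})$ on $\mathbb R$, put
$$k_F=\int F(|\lambda|)\varphi_\lambda\,d\tau=\int_0^\infty F(z)E_z\,dz,\qquad E_z=z^{r-1}\int_{|v|=1}\varphi_{zv}\,p(zv)\,dv.$$

**(F4)** If the Euclidean Fourier transform of $F$ is supported in $[-t,t]$, then $k_F(x)=0$ for $|x|>t$. This is finite propagation speed for the wave equation [6].

**Example 2.** On $\mathbb H_2$, integration of even functions against $\tau$ is integration over $(0,\infty)$ against $\frac1{2\pi}\lambda\tanh(\pi\lambda)\,d\lambda$.

### 2.4. $\mathbf{NA}$-kernel density estimation

A *kernel* is any real $L\in L_2(\mathbf X)$. Like the sinc kernel, it may be signed and non-integrable. The bandwidth is absorbed into $L$. The KDE based on $X_1,\dots,X_n\sim_{iid}f$ is
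$$f_n^L(x)=\frac1n\sum_{j=1}^nL(s_{X_j}^{-1}x).$$
The estimators of [1] are of this form with $L$ invariant. The mean of $f_n^L$ is $f*L$, and its risk is
$$R_n(L,f)=\mathbb E\|f_n^L-f\|^2=\|f*L-f\|^2+\tfrac1n\big(\|L\|^2-\|f*L\|^2\big). \tag{3}$$

For an invariant density $q$, the *location mixture model* is
$$\mathcal M(q)=\{\mu*q\;:\;\mu\text{ a probability measure on }\mathbf X\}.$$
It is invariant under all of $\mathbf G$. Its minimax risk over all estimators $f_n$ is
$$R_n^*(q)=\inf_{f_n}\sup_{f\in\mathcal M(q)}\mathbb E\|f_n-f\|^2.$$
A kernel is *unbiased* if $f*L=f$ for every $f\in\mathcal M(q)$. Let $\sigma^2(q)$ be the infimum of $\|L\|^2$ over unbiased kernels, with $\sigma^2(q)=\infty$ if there are none.

Our benchmark is $R_n^{\rm inv}(q)=\inf_KR_n(K,q)$, the infimum over invariant kernels $K$. Here $K$ may depend on $n$ and is tuned to the single density $q$.

The benchmark can be computed as in [23]. By (F1), the risk (3) is the $\tau$-integral of $|\hat q|^2|1-\hat K|^2+n^{-1}(1-|\hat q|^2)|\hat K|^2$. Minimizing pointwise and using $|\hat q|\leqslant\hat q(0)<1$ gives
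$$R_n^{\rm inv}(q)=\int\frac{|\hat q|^2(1-|\hat q|^2)}{1+(n-1)|\hat q|^2}\,d\tau\asymp\int\min\big(|\hat q|^2,n^{-1}\big)\,d\tau. \tag{4}$$
Since $\hat q$ is analytic and $\tau$ is infinite, $nR_n^{\rm inv}(q)\to\infty$ for every $q$.

### 2.5. Main theorems

Proofs are given in Section 4.

**Theorem 1.** *For every invariant density $q$ on $\mathbf X$,*
$$\lim_{n\to\infty}nR_n^*(q)=\sigma^2(q).$$
*If $\sigma^2(q)<\infty$, then one unbiased kernel $L$ satisfies $R_n(L,f)=(\sigma^2(q)-\|f\|^2)/n$ for all $n$ and all $f\in\mathcal M(q)$.*

On $\mathbb H_2$ the transform $\hat q$ is even, bounded and holomorphic on the strip $|\operatorname{Im}\lambda|<\frac12$, and continuous on its closure. It is therefore a bounded holomorphic function of $w=\cosh\pi\lambda$ on $\operatorname{Re}w>0$. Let $I_q$ be its inner factor [15]. The Poisson formula for the outer factor gives, for real $\lambda$,
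$$|I_q(\lambda)|=|\hat q(\lambda)|\exp\left(-\int_{\mathbb R}\frac{\log|\hat q(t+i/2)|}{\cosh\pi(\lambda-t)}\,dt\right). \tag{5}$$

**Theorem 2.** *For every invariant density $q$ on $\mathbb H_2$,*
$$\sigma^2(q)=\frac1{2\pi}\int_0^\infty|I_q(\lambda)|^2\,\lambda\tanh(\pi\lambda)\,d\lambda.$$

**Theorem 3.** *For every $\mathbf X$ there is an $\alpha_0$ such that, for each $\alpha\geqslant\alpha_0$, some invariant density $q$ satisfies*
$$\sigma^2(q)<\infty\qquad\text{and}\qquad R_n^{\rm inv}(q)\asymp n^{-2\alpha/(2\alpha+\dim\mathbf X)}.$$

**Theorem 4.** *For every invariant kernel $K\neq0$ on $\mathbf X$ there is a $\delta>0$ with the following property. For each $n\geqslant2$, some kernel $L$ satisfies*
$$R_n(L,f)\leqslant R_n(K,f)-\delta/n\qquad\text{for every density }f.$$
*If $K$ is integrable, then so is $L$, and $\int L=\int K$.*

## 3. The Poincaré halfplane

For observations $Z_1,\dots,Z_n\in\mathbb H_2$, the estimator is
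$$f_n^L(z)=\frac1n\sum_{j=1}^nL\left(\frac{z-\operatorname{Re}Z_j}{\operatorname{Im}Z_j}\right).$$

Smoothness alone does not give the parametric rate. A Gaussian (heat kernel) has transform $e^{-t(\lambda^2+1/4)}$, which is outer. Hence Gaussian mixtures have $\sigma^2=\infty$, and convolving any $q$ with a Gaussian leaves $\sigma^2(q)$ unchanged.

The hyperboloid distribution [3] is the hyperbolic counterpart of the von Mises–Fisher distribution, and its mixtures are studied in [21]. Its density and transform are
$$q_\zeta(z)=\frac\zeta{2\pi}e^{-\zeta(\cosh\operatorname{dist}(i,z)-1)},\qquad\hat q_\zeta(\lambda)=\frac{\mathsf K_{i\lambda}(\zeta)}{\mathsf K_{1/2}(\zeta)},$$
where $\zeta>0$ and $\mathsf K_\nu$ is the modified Bessel function. This transform decays more slowly than a Gaussian, but it has many real zeros.

**Corollary 1.** *Let $q$ be the $k$-fold convolution of $q_\zeta$. Then $R_n^*(q)=O(1/n)$ if and only if $k\geqslant3$. For every $k\geqslant 1$, $R_n^{\rm inv}(q)\asymp(\log n)^2/n$.*

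## 4. Proofs

### Proof of Theorem 1

Let $V=\{g*q:g\in C_c(\mathbf X)\}$. Since $\check q\in L_2$, formula (2) shows that $g*q$ is continuous whenever $g\in L_2$. By (1) and (2), $P*q=P$. Cauchy–Schwarz then gives $|g*q|^2\leqslant P\cdot\big((|g|^2/P)*q\big)$, so
$$\|g*q\|_{1/P}\leqslant\|g\|_{1/P}. \tag{6}$$
Define
$$\Sigma=\sup_{0\neq u\in V}\frac{u(o)^2}{\|u\|_{1/P}^2}. \tag{7}$$
By (3), $nR_n^*(q)\leqslant\sigma^2(q)$. We show that a finite $\Sigma$ is the squared norm of an unbiased kernel, and that $\liminf nR_n^*(q)\geqslant\Sigma$. This proves the theorem, together with the identity $\sigma^2(q)=\Sigma$.

*The kernel.* Suppose $\Sigma<\infty$. By the Riesz theorem there is an $L$ with $\|\check L\|_P^2=\Sigma$ and $u(o)=\int u\check L$ for all $u\in V$. By (1), $\|L\|^2=\Sigma$.

The space $V$ is stable under $u\mapsto u(s_x\,\cdot)$, so (2) gives $u*L=u$ on $V$. Letting $g$ run through an approximate identity gives $q*L=q$. Hence $(\mu*q)*L=\mu*q$ for all $\mu$.

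*The lower bound.* Fix $0\ne u=g*q\in V$, a number $\epsilon>0$, and a closed ball $\mathbb B$ about $o$ containing the support of $g$. Put
$$D_{\mathbb B}=\int\frac{u^2}{(P1_{\mathbb B})*q},\qquad\text{with }0/0=0.$$
The integrand is at most $\sup|g/P|\cdot|u|$. By dominated convergence, $D_{\mathbb B}\to\|u\|_{1/P}^2$ as $\mathbb B\uparrow\mathbf X$.

The group $\mathbf{NA}$ is solvable, hence amenable. By the Følner condition in the form of [10], applied to right Haar measure, there is a compact set $\Omega'$ of positive measure such that $\Omega=\bigcup_{x\in\Omega'}s_x\mathbb B$ satisfies
$$Z:=\int_\Omega P\leqslant(1+\epsilon)\int_{\Omega'}P.$$
The function $P$ is $\mathbf N$-invariant. Replacing $\Omega'$ by a union of many distant $\mathbf N$-translates, we may therefore also assume that $g_0=Z^{-1}P1_\Omega$ is at most $\epsilon$. Then $f_0=g_0*q$ belongs to $\mathcal M(q)$, and $\|f_0\|^2\leqslant\sup f_0\leqslant\epsilon$.

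For $x\in\Omega'$ let $u^x=u(s_x^{-1}\cdot)$. Since $f_0(s_x\,\cdot)\geqslant Z^{-1}P(x)\,\big((P1_{\mathbb B})*q\big)$, we have
$$\int(u^x)^2/f_0\leqslant ZD_{\mathbb B}/P(x).$$
Take a dense sequence $(x_j)$ in $\Omega'$, and apply Gram–Schmidt in $L_2(dx/f_0)$ to $f_0,u^{x_1},u^{x_2},\dots$. This gives orthonormal functions $u_k=g_k*q$ with $u_0=f_0$. Each $g_k$ is bounded and vanishes off $\Omega$. For $k\geqslant1$, orthogonality to $f_0$ means $\int g_k=\int u_k=0$.

Expanding $u^{x_j}$ in the $u_k$ and using Cauchy–Schwarz gives
$$u^{x_j}(x)^2\leqslant \frac{ZD_{\mathbb B}}{P(x_j)}\sum_{k\geqslant0}u_k(x)^2.$$
Let $x_j\to x$, multiply by $P(x)$, and integrate over $\Omega'$. The result is
$$\sum_{k\geqslant1}\|u_k\|^2\geqslant\frac{u(o)^2}{(1+\epsilon)D_{\mathbb B}}-\epsilon. \tag{8}$$

Fix $m$. For small $t\in\mathbb R^m$, the density $f_t=f_0+\sum_{k=1}^mt_ku_k$ lies in $\mathcal M(q)$, because $g_0$ is bounded below on $\Omega$. The scores $u_k/f_0$ are bounded. So this submodel is differentiable in quadratic mean at $t=0$, and its Fisher information is the identity.

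Projecting an estimator onto the affine span of the submodel does not increase its loss. The projected loss is the quadratic form of the $L_2$ Gram matrix of $u_1,\dots,u_m$, evaluated at the error in $t$. The local asymptotic minimax theorem [22, Theorem 8.11] bounds $\liminf nR_n^*(q)$ below by the mean of this form under $N(0,\mathrm{Id})$. That mean is $\sum_{k=1}^m\|u_k\|^2$.

Take the supremum over $m$ and use (8). Then let $\epsilon\to0$ and $\mathbb B\uparrow\mathbf X$, and take the supremum over $u$. ∎

### Proof of Theorem 2

We compute the supremum (7). Allowing complex $g$ does not change it.

*A Hardy space.* For $v\in L_2((0,\infty),dt)$, set $\mathcal Kv(\lambda)=\int_0^\infty v(t)\mathsf K_{i\lambda}(t)\,dt$. For $\lambda,\lambda'$ in the strip $|\operatorname{Im}\lambda|<\frac12$, formula 6.576.4 of [12] gives
$$\int_0^\infty\mathsf K_{i\lambda}(t)\overline{\mathsf K_{i\lambda'}(t)}\,dt=\frac{\pi^2}{2(\cosh\pi\lambda+\overline{\cosh\pi\lambda'})}. \tag{9}$$
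The map $\mathcal K$ is injective, because $\mathcal Kv$ is the cosine transform of $s\mapsto\int v(t)e^{-t\cosh s}dt$. So $\mathcal K$ is unitary onto the Hilbert space $\mathscr H$ with reproducing kernel (9).

In the variable $w=\cosh\pi\lambda$, the kernel (9) is a multiple of $1/(w+\overline{w'})$. Thus $\mathscr H$ is the Hardy space of the right halfplane. By Beurling's theorem [15], the closure of $\hat q\mathscr H$ is $I_q\mathscr H$. Multiplication by $I_q$ is an isometry, so on the real diagonal the reproducing kernel of this subspace is
$$\frac{\pi^2|I_q(\lambda)|^2}{4\cosh\pi\lambda}. \tag{10}$$

We also use the Kontorovich–Lebedev theorem [24]. It says that $h\mapsto\int h(t)\mathsf K_{i\lambda}(t)\,dt/t$ is unitary from $L_2(dt/t)$ onto $L_2((0,\infty),\nu)$, where $d\nu=2\pi^{-2}\lambda\sinh(\pi\lambda)\,d\lambda$.

*Separation of variables.* Let $\tilde g(\xi,y)=\int g(x+iy)e^{-i\xi x}dx$, and put
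$$Wg(\xi,\lambda)=\int_0^\infty\tilde g(\xi,y)\,y^{-3/2}\,\mathsf K_{i\lambda}(|\xi|y)\,dy.$$
Plancherel's theorem in $x$ and the two unitary maps above give
$$\|g\|_{1/P}^2=\frac1{2\pi}\int\|Wg(\xi,\cdot)\|_{\mathscr H}^2\,|\xi|\,d\xi,\qquad\|g\|^2=\frac1{2\pi}\iint|Wg|^2\,d\nu\,d\xi. \tag{11}$$

For integrable $g$ and real $\lambda$, the number $Wg(\xi,\lambda)$ is the integral of $g$ against $e^{-i\xi x}y^{1/2}\mathsf K_{i\lambda}(|\xi|y)$. This is a bounded Laplace eigenfunction with the same eigenvalue as $\varphi_\lambda$. The mean value property therefore gives
$$W(g*q)=\hat q\,Wg,\qquad Wq(\xi,\lambda)=\hat q(\lambda)\mathsf K_{i\lambda}(|\xi|). \tag{12}$$
By (6), the first identity extends to all $g$ with $\|g\|_{1/P}<\infty$.

*The supremum.* On $\mathbb H_2$ we have $\check q=q$, so $(g*q)(i)=\int gq$. Both this number and $\|g*q\|_{1/P}$ are continuous in $g$ for the norm $\|g\|+\|g\|_{1/P}$. In (7) we may thus replace $C_c$ by any subspace that is dense for this norm. We take the span of the functions with
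$$\tilde g(\xi,y)=c(\xi)\,|\xi|\,y^{3/2}\,v(|\xi|y),\qquad c\in C_c(\mathbb R\setminus\{0\}),\quad v\in C_c(0,\infty).$$
For these functions $Wg=c(\xi)\,\mathcal Kv(\lambda)$.

First let $v$ range over a finite-dimensional space. Choose a basis $(v_k)$ for which the functions $F_k=\hat q\,\mathcal Kv_k$ are orthonormal in $\mathscr H$. If $Wg=\sum_kc_k\,\mathcal Kv_k$, then (11) and (12) give
$$\|g*q\|_{1/P}^2=\frac1{2\pi}\sum_k\int|c_k(\xi)|^2|\xi|\,d\xi,\qquad\int gq=\frac1{2\pi}\sum_k\int c_k(\xi)h_k(|\xi|)\,d\xi.$$
Here $h_k(t)=\int F_k(\lambda)\mathsf K_{i\lambda}(t)\,d\nu$ is the inverse Kontorovich–Lebedev transform of $F_k$. By duality, the supremum over the $c_k$ of the ratio in (7) is
$$\frac1{2\pi}\sum_k\int_{\mathbb R}|h_k(|\xi|)|^2\frac{d\xi}{|\xi|}=\frac1\pi\int\sum_k|F_k(\lambda)|^2\,d\nu.$$

The sum $\sum_k|F_k|^2$ is the diagonal of the reproducing kernel of a subspace of $I_q\mathscr H$, so it is at most (10). It increases to (10) along any increasing sequence of finite-dimensional spaces whose union is dense in $L_2(dt)$. Monotone convergence gives
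$$\sigma^2(q)=\frac1\pi\int_0^\infty\frac{\pi^2|I_q(\lambda)|^2}{4\cosh\pi\lambda}\cdot\frac2{\pi^2}\lambda\sinh(\pi\lambda)\,d\lambda,$$
which is the stated formula. ∎

### Proof of Corollary 1

For bounded $\operatorname{Re}\nu$ and $|\operatorname{Im}\nu|\to\infty$, the power series of the Bessel functions give
$$2\mathsf K_\nu(\zeta)=\sum_\pm\Gamma(\pm\nu)(\zeta/2)^{\mp\nu}\big(1+O(1/|\nu|)\big).$$
By Stirling's formula, $\log|\hat q_\zeta(t+i/2)|=-\pi|t|/2+O(1)$ for large $|t|$. This function is also locally integrable, since $\hat q_\zeta$ is entire. For large real $\lambda$, the same expansion gives
$$|\hat q_\zeta(\lambda)|\asymp\lambda^{-1/2}e^{-\pi\lambda/2}\,|\cos\vartheta(\lambda)+O(1/\lambda)|.$$
Here $\vartheta(\lambda)=\arg\Gamma(i\lambda)-\lambda\log(\zeta/2)$, and $\vartheta'(\lambda)=\log\lambda+O(1)$. By (5),
$$|I_q(\lambda)|^2\asymp\lambda^{-k}\,|\cos\vartheta(\lambda)+O(1/\lambda)|^{2k}.$$

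For large $T$, we have $|\cos\vartheta|\geqslant\frac12$ on a fixed proportion of $[T,2T]$. So the integral in Theorem 2 converges if and only if $\int^\infty\lambda^{1-k}d\lambda$ does, that is, when $k\geqslant3$. Theorem 1 gives the first claim.

For the second claim use (4). The bound $|\hat q|^2\leqslant Ce^{-k\pi\lambda}$ gives the upper estimate. The lower estimate holds because $|\hat q|^2\geqslant1/n$ on a fixed proportion of $[T,2T]$ when $T=c\log n$ with $c$ small. ∎

### Proof of Theorem 3

We build a density $q$ whose transform vanishes on a sequence of spheres. The spherical functions on those spheres annihilate $V$, and a quadrature rule approximates evaluation at $o$ by sums of them.

Spherical functions have infinite $P$-norm, but suitable differences of their $\mathbf N$-translates do not. This is akin to the admissibility of wavelets on non-unimodular groups [9]. The first lemma is the quantitative form that we need.

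**Lemma 1.** *There is a $\delta>0$, depending only on $\mathbf X$, with the following property. Put $\|v\|_*^2=\int(|v|^2+|\nabla v|^2)\varphi_0^\delta$. For each integer $M\geqslant1$ there is a finite linear combination $\Pi_M$ of $\mathbf N$-translations such that, with $C$ independent of $M$:*

1. *$\|v-\Pi_Mv\|_P\leqslant CM^{-1/2}\|v\|_P$ if $v$ is supported in $\{|x|\leqslant1\}$;*
2. *$\|\Pi_Mv\|_P\leqslant CM\|v\|_*$ if $v$ is invariant and $C^1$.*

*Proof.* For each simple factor of $\mathbf G$, indexed by $i$, let $\chi_i$ be its highest restricted root. Let $n_i(t)$ be the one-parameter group generated by a non-zero root vector for $\chi_i$. These groups are central in $\mathbf N$. After normalization, the curve $t\mapsto n_i(t)x$ therefore has constant speed $\ell_i(x)=e^{-\chi_i(a(x))}$.

Choose $t_0$ so that $|n_i(t)o|>2$ whenever $|t|\geqslant t_0$. Define
$$A_iv(x)=\frac1M\sum_{h=1}^Mv(n_i(ht_0)x),\qquad\Pi_M=\prod_i(\mathrm{Id}-A_i).$$
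The $A_i$ commute. They are contractions of $L_2(\Omega,P\,dx)$ for every $\mathbf N$-invariant set $\Omega$.

In case 1, the $M$ terms of $A_iv$ have disjoint supports. So $\|A_iv\|_P=M^{-1/2}\|v\|_P$, and expanding the product gives the claim.

In case 2, let $\ell=\min_i\ell_i$. Partition $\mathbf X$ into the $\mathbf N$-invariant set $\{\ell>1\}$ and $\mathbf N$-invariant sets $\Omega_i$ on which $\ell=\ell_i\leqslant1$. On the first set use only that $\Pi_M$ is bounded. On $\Omega_i$, integrating along the curves gives
$$\|(\mathrm{Id}-A_i)v\|_{L_2(\Omega_i,P)}\leqslant Mt_0\|\ell\,\nabla v\|_{L_2(\Omega_i,P)},$$
and the remaining factors of $\Pi_M$ are bounded.

Let $\chi$ be the mean of the $\chi_i$. For $0<t\leqslant2$ we have $\min(1,\ell^2)\leqslant e^{-t\chi(a(x))}$. Averaging over $\mathbf H$ gives
$$\|\Pi_Mv\|_P^2\leqslant CM^2\int(|v|^2+|\nabla v|^2)\,e^{(2\rho-t\chi)(a(x))}dx=CM^2\int(|v|^2+|\nabla v|^2)\,\varphi_{-i(\rho-t\chi)}.$$
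All coefficients of $\chi$ in the simple roots are positive. Choose $t$ small and then $\delta$ smaller. Then $\nu=(\rho-t\chi)/(1-\delta)$ is dominant, and $\rho-\nu=(t\chi-\delta\rho)/(1-\delta)$ has positive coefficients. Hölder's inequality and (F3) give $\varphi_{-i(\rho-t\chi)}\leqslant\varphi_{-i\nu}^{1-\delta}\varphi_0^\delta\leqslant\varphi_0^\delta$. ∎

The second lemma is a standard use of the method of [6].

**Lemma 2.** *Let $F$ be even and holomorphic on $|\operatorname{Im}z|\leqslant B$, with $|F(z)|\leqslant\eta(1+|z|)^{-d-3}$ there. Then $|k_F(x)|\leqslant C\eta e^{-B|x|}$, where $C$ depends only on $B$ and $\mathbf X$.*

*Proof.* For $|x|\leqslant3$ this follows from (F1) and (F2). Let $|x|>3$. By a shift of contour, the Fourier transform of $F$ and its first $d+1$ derivatives are $O(\eta e^{-B|t|})$.

Multiply this transform by a smooth even cutoff that is $0$ for $|t|\leqslant|x|-2$ and $1$ for $|t|\geqslant|x|-1$. The product is the transform of a function $F_1$ with $|F_1(z)|\leqslant C\eta e^{-B|x|}(1+|z|)^{-d-1}$ on $\mathbb R$. By (F4), $k_F(x)=k_{F_1}(x)$. Now apply (F1) and (F2). ∎

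*Step 1: constants.* Since $a$ is $1$-Lipschitz,
$$|\varphi_\lambda(x)|+|\nabla\varphi_\lambda(x)|\leqslant C(1+|\lambda|)e^{|\operatorname{Im}\lambda||x|}\varphi_0(x).$$
By (F2) and (F3), there is therefore a $b\in(0,1)$ such that $E_z(x)$ is holomorphic in $z$ on $|\operatorname{Im}z|\leqslant b$, and there
$$\|E_z\|_*\leqslant C(1+|z|)^d. \tag{13}$$
Set $\beta=(2d+5)/(4b)$, $B=2|\rho|+1$ and $\gamma_0=2\beta B+d+4$. For $0<\epsilon\leqslant1/(2B)$, let
$$\theta(z)=\beta z\log(1+\epsilon^2z^2).$$
On $|\operatorname{Im}z|\leqslant B$ we have $|\theta'(z)|\leqslant2\beta\log(1+|z|)+C$. Hence $|\cos\theta(z)|\leqslant C(1+|z|)^{2\beta B}$, uniformly in $\epsilon$. Also $\cos\theta\to1$ locally uniformly as $\epsilon\to0$.

*Step 2: the density.* For $\gamma>0$, let $J_\gamma$ be the positive invariant function with integral one whose transform is proportional to $((B+1)^2+|\lambda|^2)^{-\gamma/2}$. It is a gamma mixture of heat kernels. Let $w$ be the density proportional to $e^{-B|x|}$. The triangle inequality gives $J_{\gamma_0}*w\geqslant c_0w$ for some $c_0>0$.

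Regard $\hat J_{\gamma_0}$ as a function of $z=|\lambda|$, and put $F=(\cos\theta-1)\hat J_{\gamma_0}$. By Step 1, $F$ satisfies the hypothesis of Lemma 2 with $\eta\to0$ as $\epsilon\to0$. Fix $\epsilon$ so small that $|k_F|\leqslant c_0w/4$.

Let $\omega=\delta_o+\sum_{j\geqslant1}2^{-j}w^{*j}$, where $\delta_o$ is the point mass at $o$. This finite measure satisfies $\omega\geqslant\frac12\omega*w$. Its transform $(1-\hat w/2)^{-1}$ has modulus between $\frac23$ and $2$. Therefore
$$\omega*(J_{\gamma_0}+k_F)\geqslant\tfrac12c_0\,\omega*w-\tfrac14c_0\,\omega*w>0.$$
Normalize this function to a density. For $\gamma>\gamma_0$, convolve it further with $J_{\gamma-\gamma_0}$. For each $\gamma\geqslant\gamma_0$ we obtain an invariant density $q$ with
$$|\hat q(\lambda)|\asymp|\cos\theta(|\lambda|)|\,(1+|\lambda|)^{-\gamma}. \tag{14}$$

As $\operatorname{Re}z\to\infty$ in the strip,
$$\theta'(z)=2\beta\log(\epsilon z)+2\beta+O(|z|^{-2}). \tag{15}$$
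So $|\cos\theta|\geqslant\frac12$ on a fixed proportion of $[T,2T]$ for large $T$. By (4), (14) and (F2),
$$R_n^{\rm inv}(q)\asymp n^{-1+d/(2\gamma)}.$$
This is the stated rate with $\alpha=\gamma-d/2$. It remains to show that the supremum (7) is finite.

*Step 3: decomposing evaluation at $o$.* Choose a real even Schwartz function $m$ with Fourier transform supported in $[-1,1]$ and with $m(z)=1+O(z^{d+3})$ at $0$. Put $m_0=m$, and $m_j(z)=m(2^{-j}z)-m(2^{1-j}z)$ for $j\geqslant1$. Each $m_j$ is entire and rapidly decreasing on $|\operatorname{Im}z|\leqslant b$. On that strip,
$$|m_j(z)|\leqslant C(2^{-j}|z|)^{d+3}\qquad(j\geqslant1). \tag{16}$$

By (F4), the function $k_j=k_{m_j}$ is supported in $\{|x|\leqslant1\}$. By (1), (F1) and (F2), $\|k_j\|_P=\|k_j\|\leqslant C2^{jd/2}$.

For $u=g*q\in V$ we have $\int k_ju=\int g\cdot(k_j*\check q)$. By (F1), $\sum_jk_j*\check q=\check q$ in $L_2$. Hence
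$$u(o)=\sum_{j\geqslant0}\int k_ju. \tag{17}$$

*Step 4: quadrature.* By (15), for $|y|\leqslant b$ and large $x$,
$$\operatorname{Im}\theta(x+iy)=y\,(2\beta\log x+O(1)),\qquad\operatorname{Re}\theta(x+iy)=\theta(x)+O(1/x).$$
Fix a large real $z_0$ with $\theta(z_0)\in\pi\mathbb Z$. In the half-strip $\operatorname{Re}z\geqslant z_0$, $|\operatorname{Im}z|\leqslant b$, the zeros $z_1<z_2<\cdots$ of $\cos\theta$ are real and simple. For $j\geqslant1$ set
$$v_j=\sum_{l\geqslant1}\frac\pi{\theta'(z_l)}\,m_j(z_l)E_{z_l}.$$
This series and its gradient converge uniformly on $\mathbf X$.

Let $\Gamma_\pm$ run from $z_0$ to $z_0\pm ib$ and then horizontally to infinity. The residue of $\tan\theta$ at $z_l$ is $-1/\theta'(z_l)$. Moreover $\tan\theta$ is uniformly bounded on the vertical segments through large real $x$ with $\theta(x)\in\pi\mathbb Z$. Closing the contour along such segments gives the Abel–Plana type formula
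$$v_j-\int_{z_0}^\infty m_jE_z\,dz=\frac i2\int_{\Gamma_-}m_jE_z(\tan\theta+i)\,dz-\frac i2\int_{\Gamma_+}m_jE_z(\tan\theta-i)\,dz.$$

On $\Gamma_\pm$ we have $|\tan\theta\mp i|\leqslant C|z|^{-4\beta b}=C|z|^{-2d-5}$. By (13) and (16), both integrands on the right have $*$-norm at most $C2^{-j(d+3)}|z|^{-2}$. The same two estimates bound $\|\int_0^{z_0}m_jE_z\,dz\|_*$ by $C2^{-j(d+3)}$. Thus
$$\|k_j-v_j\|_*\leqslant C2^{-j(d+3)}. \tag{18}$$

*Step 5: conclusion.* Let $u=g*q\in V$, $s\in\mathbf N$ and $|\lambda|=z_l$ with $l\geqslant1$. By (F1) and (14),
$$\int\varphi_\lambda(sx)u(x)\,dx=\hat q(-\lambda)\int g(y)\varphi_\lambda(sy)\,dy=0.$$
Hence $\int(\Pi_Mv_j)u=0$ for every $M$. Write
$$k_j-\Pi_Mv_j=(k_j-\Pi_Mk_j)+\Pi_M(k_j-v_j).$$
Lemma 1 and (18) give
$$\Big|\int k_ju\Big|\leqslant C\big(M^{-1/2}2^{jd/2}+M2^{-j(d+3)}\big)\|u\|_{1/P}.$$
With $M=2^{j(d+2)}$, the right side is $C2^{-j}\|u\|_{1/P}$. The term $j=0$ is at most $\|k_0\|_P\|u\|_{1/P}$. Summing in (17) gives $|u(o)|\leqslant C\|u\|_{1/P}$, so $\sigma^2(q)<\infty$. ∎

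### Proof of Theorem 4

Put $c_n=n/(n-1)\in(1,2]$. Completing the square in (3) gives
$$R_n(L,f)=c_n^{-1}\|f*L-c_nf\|^2+n^{-1}\|L\|^2-(c_n-1)\|f\|^2. \tag{19}$$
We change $K$ so that the first term is preserved for every $f$ and the second term decreases.

We first find $\psi\in C_c(\mathbf X)$ with
$$\check\psi=-\psi,\qquad\int\psi=0,\qquad\int\psi K=1.$$
For $\psi=v-\check v$ with $v\in C_c(\mathbf X)$, formula (1) gives $\int\psi=\int v(1-P)$ and $\int\psi K=\int v(K-P\check K)$. So $\psi$ exists unless $K-P\check K=t(1-P)$ for some constant $t$. This exceptional case reads
$$K-t=P\,(\check K-t).$$
Both $K$ and $\check K$ are invariant. The function $P$ is non-constant on every $\mathbf H$-orbit other than $\{o\}$, since its mean is $1$ and it exceeds $1$ where the orbit meets the closed positive chamber. So the exceptional case forces $K=t$ almost everywhere. That is impossible for $0\neq K\in L_2$.

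The operator $Yg=g*\psi$ is bounded on $L_1$ and $L_2$ by Schur's test. It is skew-adjoint because $\check\psi=-\psi$. Hence $U=e^{\epsilon Y}$ is orthogonal on $L_2$. We have $Ug=g+g*\psi_\epsilon$, where $\psi_\epsilon=\sum_{j\geqslant1}\epsilon^jY^{j-1}\psi/j!$ converges in $L_1\cap L_2$ and has integral zero.

Set $L=UK-c_n\psi_\epsilon$. For every density $f$,
$$f*L-c_nf=U(f*K)-c_n(Uf-f)-c_nf=U(f*K-c_nf).$$
So the first term of (19) is the same for $L$ and $K$. On the other hand,
$$\|L\|^2=\|K\|^2-2c_n\epsilon+O(\epsilon^2),$$
uniformly in $n$. For small fixed $\epsilon>0$ the theorem holds with $\delta=\epsilon$. The last assertion follows from $\int\psi_\epsilon=0$. ∎

## 5. Conclusion

Invariant kernels attain the minimax rate on Sobolev balls, but they are never admissible when non-zero and $n\geqslant2$. On smaller invariant models they can miss the minimax rate by a power of $n$. Kernels transported by $\mathbf{NA}$ recover the Euclidean theory of unbiased estimation at the parametric rate, with zeros of the transform taking the place of a band limit.

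The closed formula for $\sigma^2(q)$ is proved only on $\mathbb H_2$, and we have not tried to optimize the threshold $\alpha_0$. Natural next problems are a spectral formula for $\sigma^2(q)$ on other symmetric spaces and the minimax rate when $\sigma^2(q)=\infty$.
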